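\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{The price of smoothing the $L_0$-norm: a two-sided oracle inequality for the Smooth Information Criterion on any design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Smooth Information Criterion (SIC) replaces the number of non-zero regression coefficients by $\sum_j\beta_j^2/(\beta_j^2+\eps^2)$. \citet{kioye} stated an oracle inequality for the resulting estimator. It requires a compatibility condition and diverges as $\eps\to0$, and we show that it does not hold as stated. We prove an oracle inequality that is valid for every design, every regression function, every penalty level $\lambda$ and every $\eps$, and that identifies the cost of smoothing. This cost is $\sigma^2\tr(H^2)$, where $H$ is the ridge hat matrix with parameter $\lambda/\eps^2$. The prediction risk is never smaller than this quantity. For $s$-sparse signals in dimension $d$ and $\lambda=(2+\delta)\sigma^2\log(ed/s)$, the risk is asymptotically equal to it as soon as it dominates $\lambda s$. Hence SIC attains the rate $\sigma^2s\log(ed/s)$ if and only if $\tr(H^2)=O(s\log(ed/s))$. The constant $2$ in $\lambda$ cannot be lowered, whatever $\eps$. The results hold for a class of smooth approximations of the $L_0$-norm. We also give a signal on which SIC beats every $L_0$ oracle bound by a polynomial factor, and we prove exact variable selection for all $\eps$ below an explicit level.
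\end{abstract}

\section{Introduction}

Penalizing the number of active covariates is one of the oldest ways of selecting a regression model. Its theory needs no assumption on the correlations between covariates, but the criterion is discontinuous and hard to optimize. Smooth approximations of the $L_0$-norm have therefore been used in imaging \citep{gm}, in signal processing \citep{sl0} and in statistical modeling, where \citet{oneill} introduced the Smooth Information Criterion (SIC). SIC has since been adapted to the Poisson log-normal model by \citet{kioye} and to generalized linear models by \citet{mcinerney}, whose simulations show close agreement with an exhaustive BIC search.

Much less is known about the statistical effect of the smoothing parameter $\eps$. To our knowledge, the only oracle inequality proposed for SIC is that of \citet{kioye}, for the Gaussian linear model. It deteriorates as $\eps$ decreases, and its authors leave open the question of why small values of $\eps$ lead to variable selection. The difficulty is that the penalty is quadratic at the origin. The estimator is not exactly sparse, and all its small coordinates fit a part of the noise.

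In this paper, we show that this fit to the noise is, up to a controlled remainder, a ridge regression. Once it is subtracted, the SIC estimator satisfies an oracle inequality with no condition on the design, down to the minimal penalty level of subset selection. Conversely, the variance of the ridge fit is an exact lower bound for the risk. Together, these facts determine for each design the values of $\eps$ at which SIC predicts at the sparse rate.

Section~\ref{sect-model} introduces the model and reviews earlier results. The oracle inequality is presented in Section~\ref{sect-oracle}. Section~\ref{sect-conseq} establishes its sharpness and gives its consequences for calibration, for non-sparse signals and for variable selection. Proofs are collected in Appendix~\ref{sect-proofs}.

\section{Linear regression with a smoothed $L_0$-penalty}
\label{sect-model}

\subsection{Model formulation}

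We observe
\[
y=f+\omega,\qquad \omega\sim\mathcal N(0,\sigma^2I_n),
\]
where $f\in\R^n$ is unknown. The design $X\in\R^{n\times d}$ is fixed and arbitrary, with columns $X_j$, and $f$ need not lie in its range. The Euclidean norm is denoted by $\|\cdot\|$. For $\lambda,\eps>0$, let $\hb=\hb(y)$ be any measurable global minimizer of
\begin{equation}\label{eq-crit}
Q(\beta)=\|y-X\beta\|^2+\lambda\|\beta\|_{0,\eps},\qquad \|\beta\|_{0,\eps}=\sum_{j=1}^d\phi(\beta_j/\eps).
\end{equation}
SIC corresponds to $\phi(x)=x^2/(1+x^2)$. Unless otherwise stated, we only assume the following.
\begin{itemize}
\item[(A1)] The function $\phi:\R\to[0,1]$ is continuous, vanishes at $0$ and nowhere else, and tends to $1$ at $\pm\infty$.
\item[(A2)] Near $0$, it is continuously differentiable and $\phi'(x)=2x+O(|x|^3)$.
\item[(A3)] The function $\chi(x)=x^2-\phi(x)$ is convex.
\end{itemize}
These conditions hold for SIC and for $1-e^{-x^2}$, both of which satisfy $\phi''\le2$, and for $\min(x^2,1)$. They imply that $c\min(x^2,1)\le\phi(x)\le\min(x^2,1)$ for some $c>0$, and hence that
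\begin{equation}\label{eq-quasi}
\phi(x+x')\le C\{\phi(x)+\phi(x')\}
\end{equation}
for some $C$. They also imply that the minimum of \eqref{eq-crit} is attained (Appendix~\ref{sect-proofs}).

\subsection{Existing oracle inequalities}

\noindent{\bf The $L_0$-penalty.}
For arbitrary designs, penalized subset selection satisfies oracle inequalities with a remainder of order $\sigma^2s\log(ed/s)$ \citep{bm01,btw}, and \citet{bm07} determined the minimal penalties. Exponential screening achieves this remainder with leading constant one, and the remainder is minimax on designs with a restricted isometry property \citep{rt}. None of these results covers $\eps>0$.

\smallskip
\noindent{\bf Nonconvex penalties.}
The theory of global minimizers of \citet{zz} requires a subadditive penalty, and requires that pure noise be fitted by the zero vector. Both conditions fail under (A2). Results on stationary points \citep{lw,evdg} rely on a penalty with a kink at the origin and on a curvature condition for the loss. \citet{sl0} study the convergence of a smoothed $L_0$ algorithm, under conditions on the design and with bounded noise.

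\smallskip
\noindent{\bf Sparse plus dense signals.}
The closest bound in form is the one for the lava estimator of \citet{lava}, which is the sum of a LASSO part and a ridge part. It contains the variance of a ridge fit, but its sparse term depends on a quantity of restricted eigenvalue type. Its proof profiles out an exactly quadratic penalty, which SIC does not have. Design-free bounds for such signals can also be obtained for a different estimator, by aggregating the $2^d$ ridge estimators that leave a subset of coordinates unpenalized \citep{bellec-a}.

\smallskip
\noindent{\bf A remark on the bound stated for SIC.}
Let $f=X\beta^0$, where $\beta^0$ has $s$ non-zero entries. Under a compatibility condition and for $\lambda=8\sigma\sqrt{\log(d)/n}$, Theorem~3.8 and Corollary~3.8.1 of \citet{kioye} assert that, with large probability,
\begin{equation}\label{eq-source}
\frac{\|X(\hb-\beta^0)\|^2}{n}\le c\,\frac{\sigma^2s\log d}{n^3\eps^2},
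\end{equation}
where $c$ depends on the compatibility constant only. This cannot hold as stated. Take $X^\top X=nI_d$, $s=1$ and $\eps\ge1/n$, and let $\Pi$ be the projection onto the range of $X$. Comparing $\hb$ with the least squares estimator gives $\|X\hb-\Pi y\|^2\le\lambda d$. For fixed $d$ and $n\to\infty$, the variable $\|X(\hb-\beta^0)\|^2/\sigma^2$ thus converges in law to $\chi^2_d$, whereas \eqref{eq-source} bounds it by $c\log d$. For large $d$ this fails with probability close to one. The argument for \eqref{eq-source} applies the upper bound $\|\hb\|_{0,\eps}\le\|\hb\|_1/(2\eps)$ at a step where a lower bound is needed. Our proof does not compare the penalty with the $L_1$-norm in this way.

\section{Prediction with SIC}
\label{sect-oracle}

\subsection{The ridge fit of the noise}

Define
\[
\tb=(X^\top X+\lambda\eps^{-2}I_d)^{-1}X^\top\omega,\qquad H=X(X^\top X+\lambda\eps^{-2}I_d)^{-1}X^\top ,
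\]
so that $X\tb=H\omega$. If $g_1,\dots,g_d$ are the eigenvalues of $X^\top X$, then $\E\|H\omega\|^2=\sigma^2\nu$, where
\[
\nu=\tr(H^2)=\sum_{i=1}^d\Big(\frac{\eps^2g_i}{\eps^2g_i+\lambda}\Big)^2 .
\]
For $\delta\in(0,1)$, our bounds also involve an approximation term and a remainder:
\[
\mathcal A(f)=\min_{\beta\in\R^d}\big\{\|f-X\beta\|^2+\lambda\|\beta\|_{0,\eps}\big\},\qquad
\Delta_\delta=\Big(\frac{\sigma^2}{\lambda}\Big)^2\sigma^2\nu+\sigma^2d\exp\Big\{-\frac{(1-\delta)\lambda}{2\sigma^2}\Big\}.
\]

The usual basic inequality compares $\hb$ with a deterministic vector $\beta$. For a quadratic penalty, maximizing its random term produces $\omega^\top H\omega$, whose mean $\sigma^2\tr(H)$ can be far larger than $\sigma^2\nu$. We compare $\hb$ with the random vector $\tb+\beta$ instead. The idea of studying a penalized estimator through its response to pure noise appears in \citet{zz} and \citet{bellec-b}.

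\smallskip
\noindent{\bf Reduced units.}
Divide $y,f,\omega,\sigma$ by $\sqrt\lambda$, divide $\beta$ by $\eps$, and multiply $X$ by $\eps/\sqrt\lambda$. This leaves $H$ and $\nu$ unchanged, and divides $Q$, $\mathcal A(f)$ and $\Delta_\delta$ by $\lambda$. We may therefore state the lemmas for $\lambda=\eps=1$. In these units we write
\[
\Phi(\beta)=\sum_j\phi(\beta_j),\qquad \rho(a)=\min(a^6,a^2),\qquad R=\sum_j\rho(\tb_j).
\]

\subsection{Oracle inequality}

The first lemma shows that a bounded increment of the penalty has the same linear term as in ridge regression, up to an error of the sixth order.

\begin{lemma}[{\bf Increments of the penalty}]\label{lem-incr}
Let $\eta\in(0,1)$ and $K\ge1$. There is $C=C(\eta,K,\phi)$ such that, for all $a,u,x\in\R$,
\[
\phi(a+u+x)-\phi(a+u)\ \ge\ 2ax\,\mathbf 1_{\{|x|\le K\}}+(1-\eta)\phi(x)-C\{\phi(u)+\rho(a)\}.
\]
\end{lemma}

This linear term cancels the noise on all coordinates with a bounded increment. For the other coordinates we use a variant of the method of mixtures \citep[see][]{dkl}.

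\begin{lemma}[{\bf Mixture bound}]\label{lem-mix}
Let $V\subset\R^n$ be a subspace of dimension $k$. Let $M:V\to[0,\infty)$ be convex and even, with $M(v)/\|v\|\to\infty$ as $\|v\|\to\infty$. Let $\eta\in(0,1)$, and suppose that a random vector $\xi$ and a random variable $Y$ satisfy $\E e^{\langle\xi,v\rangle-Y}\le e^{(1-\eta)M(v)}$ for all $v\in V$. Then
\[
\E\exp\Big[(1-\eta)\sup_{v\in V}\{\langle\xi,v\rangle-M(v)\}-Y\Big]\le\eta^{-k}.
\]
\end{lemma}

\begin{lemma}[{\bf Control of the random term}]\label{lem-noise}
Let $\lambda=\eps=1$, $\eta\in(0,1)$ and $b=1-\eta$. Fix $K\ge1$ such that $\phi(x)\ge b$ for $|x|>K$, and set
\[
W=\sup_{D\in\R^d}\Big\{2\sum_{j:|D_j|>K}\tb_jD_j-b^2\big(\|XD\|^2+\Phi(D)\big)\Big\}\ \ge0 .
\]
There is $C=C(\eta,K,\phi)$ such that
\[
\log\E\exp\Big\{\frac{b^5}{2\sigma^2}(W-CR)\Big\}\le\frac d\eta\exp\Big\{-\frac{b^8}{2\sigma^2}\Big\}.
\]
\end{lemma}

The delicate coordinates in this lemma are those of intermediate size. They are outside the quadratic zone of $\phi$, yet their penalty is too small to pay for a union bound at the minimal level of $\lambda$. The proof absorbs them into a deterministic convex function, so that the union bound runs over the large coordinates only.

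\begin{lemma}[{\bf Recentered basic inequality}]\label{lem-basic}
Let $\lambda=\eps=1$ and $\delta\in(0,1)$. There are constants $c\in(0,1)$ and $C$, depending only on $(\delta,\phi)$, and a random variable $U\ge R$, such that for all $\beta,D\in\R^d$,
\[
Q(\tb+\beta+D)-Q(\tb+\beta)\ \ge\ c\big\{\|XD\|^2+\Phi(D)\big\}-C\big\{\|f-X\beta\|^2+\Phi(\beta)\big\}-U .
\]
Moreover $\E U\le C\Delta_\delta$, and $\Prob\{U>C(\Delta_\delta+\sigma^2t)\}\le2e^{-t}$ for all $t>0$.
\end{lemma}

The lower bound comes from a deterministic property. Its proof uses the additive half-quadratic majorization of \citet{gy}.

\begin{lemma}[{\bf Monotonicity}]\label{lem-mono}
The map $g(y)=X\hb(y)-Hy$ satisfies $\langle g(y)-g(y'),y-y'\rangle\ge0$ for all $y,y'\in\R^n$.
\end{lemma}

We now return to the original units and state the main result.

\begin{theorem}\label{thm-main}
Assume (A1)--(A3) and let $\delta\in(0,1)$. There is $C=C(\delta,\phi)$ such that the following holds for all $X$ and $f$ and all $\sigma,\lambda,\eps>0$.
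\begin{itemize}
\item[(i)] The loss $L=\|X\hb-f-H\omega\|^2+\lambda\|\hb-\tb\|_{0,\eps}$ satisfies
\[
\E L\le C\{\mathcal A(f)+\Delta_\delta\},\qquad
\Prob\big[L>C\{\mathcal A(f)+\Delta_\delta+\sigma^2t\}\big]\le2e^{-t}\quad(t>0).
\]
\item[(ii)] The prediction risk satisfies
\[
\sigma^2\nu\ \le\ \E\|X\hb-f\|^2\ \le\ \Big(\sigma\sqrt\nu+\sqrt{C\{\mathcal A(f)+\Delta_\delta\}}\Big)^2 .
\]
\end{itemize}
\end{theorem}

The loss $L$ is the noiseless criterion evaluated at $\hb-\tb$, so that $L\ge\mathcal A(f)$. Part (i) thus says that $\hb-\tb$ solves the noiseless problem, up to a constant factor and the remainder $\Delta_\delta$.

\begin{corollary}[{\bf Oracle inequality}]\label{cor-main}
Let $\delta>0$, $1\le s\le d$ and $\lambda\ge(2+\delta)\sigma^2\log(ed/s)$. Let $f=X\beta^0$ with $\|\beta^0\|_{0,\eps}\le s$, which holds in particular if $\|\beta^0\|_0\le s$. Then, for every design and every $\eps>0$,
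\begin{equation}\label{eq-two}
\sigma\sqrt\nu\ \le\ \big(\E\|X(\hb-\beta^0)\|^2\big)^{1/2}\ \le\ \Big(1+C\frac{\sigma^2}{\lambda}\Big)\sigma\sqrt\nu+C\sqrt{\lambda s},
\end{equation}
with $C=C(\delta,\phi)$. Suppose in addition that $\lambda=(2+\delta)\sigma^2\log(ed/s)$, that $\max_j\|X_j\|^2\le n$, and that $\eps^2\le\lambda^2s/(\sigma^2nd)$. Then, with probability at least $1-3e^{-t}$,
\begin{equation}\label{eq-rate}
\frac{\|X(\hb-\beta^0)\|^2}{n}\le C\,\frac{\sigma^2\{s\log(ed/s)+t\}}{n}.
\end{equation}
\end{corollary}

Inequality \eqref{eq-rate} replaces \eqref{eq-source}. It has the minimax order, involves no compatibility constant, and is uniform as $\eps\to0$. When $s$ is unknown, the choice $\lambda=(2+\delta)\sigma^2\log(ed)$ makes \eqref{eq-two} valid for all $s$ at once.

\section{Calibration and variable selection}
\label{sect-conseq}

In this section $\phi(x)=x^2/(1+x^2)$.

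\subsection{Choice of $\eps$ and $\lambda$}

\noindent{\bf The smoothing parameter.}
Write $\ell=\log(ed/s)$, take $\lambda=(2+\delta)\sigma^2\ell$, and consider any sequence of designs and of $s$-sparse signals. By \eqref{eq-two},
\[
\E\|X(\hb-\beta^0)\|^2=O(\sigma^2s\ell)\quad\Longleftrightarrow\quad\nu=O(s\ell).
\]
If instead $\nu/(s\ell)\to\infty$, then $\ell\to\infty$ because $\nu\le d$, and
\[
\E\|X(\hb-\beta^0)\|^2=(1+o(1))\,\sigma^2\nu .
\]
Three cases illustrate this criterion.
\begin{itemize}
\item[-] \textit{Orthogonal designs.} If $X^\top X=nI_d$ and $s/d\to0$, the sparse rate is attained exactly when $\eps^2=O\big((\lambda/n)\sqrt{s\ell/d}\big)$. A bound in terms of $\tr(H)$ would require the smaller order $(\lambda/n)\,s\ell/d$.
\item[-] \textit{Least favorable designs.} If $\max_j\|X_j\|^2\le n$, then $\nu\le nd\eps^2/(4\lambda)$, because $x^2/(1+x)^2\le x/4$ for $x\ge0$. Equality holds at $\eps^2=k\lambda/(nd)$ for a design made of $k$ orthogonal columns of squared norm $n$, each repeated $d/k$ times. The order of the condition on $\eps$ in \eqref{eq-rate} therefore cannot be improved uniformly over designs.
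\item[-] \textit{Convex criteria.} Since $\min\phi''=\phi''(1)=-1/2$, the criterion \eqref{eq-crit} is convex if and only if $\min_ig_i\ge\lambda/(4\eps^2)$. In that case $\nu\ge d/25$. By Theorem~\ref{thm-main}, a convex instance of SIC has risk at least $\sigma^2d/25$ at every $f$.
\end{itemize}

\noindent{\bf The penalty level.}
The term $\sigma^2\nu$ is necessary on every design. The next result shows that the two other terms of the upper bound are also needed.

\begin{prop}\label{prop-lower}
Let $X^\top X=nI_d$ and $f=X\beta^0$.
\begin{itemize}
\item[(i)] If $\beta^0=0$, then $\E\|X\hb\|^2\ge\sqrt{2/\pi}\,\sigma^2d\exp\{-(\sqrt\lambda/\sigma+2)^2/2\}$ for all $\lambda,\eps>0$.
\item[(ii)] If $n\eps^2\le\lambda/8$ and $\beta^0$ has $s$ coordinates equal to $\sqrt{\lambda/(2n)}$, then $\E\|X(\hb-\beta^0)\|^2\ge\lambda s/16$.
\end{itemize}
\end{prop}

By (i), if $\lambda\le(2-\delta)\sigma^2\ell$ and $d/s\to\infty$, the risk at $0$ is at least $\sigma^2s(d/s)^{\delta/2-o(1)}$, whatever $\eps$. The constant $2$ in Corollary~\ref{cor-main} is thus optimal. In particular, the BIC calibration $\lambda=\sigma^2\log n$ is covered on every design when $ed/s\le n^{1/(2+\delta)}$, and it overfits on orthogonal designs when $d/s\ge n^{1/(2-\delta)}$.

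\subsection{A gain over the $L_0$ oracle}

Smoothing increases $\nu$, but it decreases $\mathcal A(f)$. For signals with a dense component, the balance can be strongly in its favor.

\begin{prop}\label{prop-gain}
Let $e_0,\dots,e_d$ be orthonormal in $\R^n$ and let $X_j=\sqrt{n/2}\,(e_0+e_j)$. Let $f=X\beta^0$ with $\beta^0=\beta^{\rm sp}+(\tau/d)\mathbf 1_d$, where $\tau=\sigma d^{1/4}/\sqrt n$ and $\beta^{\rm sp}$ has one non-zero entry, of arbitrary size. For $\lambda=3\sigma^2\log(ed)$ and $\eps^2=\lambda/(n\sqrt d)$,
\[
\E\|X\hb-f\|^2\le C\sigma^2\log(ed),\qquad\text{whereas}\qquad
\min_\beta\big\{\|f-X\beta\|^2+\sigma^2\|\beta\|_0\big\}\ge\sigma^2\Big(\frac{d^{1/4}}4-1\Big),
\]
where $C$ is an absolute constant.
\end{prop}

The minimum on the right is the risk of least squares on the best fixed subset. It is also a lower bound for the right-hand sides of the $L_0$ oracle inequalities of \citet{bm01}, \citet{btw} and \citet[Theorem~3.1]{rt}. In this example $\nu\le5/4$, while $\tr(H)$ is of order $\sqrt d$.

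\subsection{Variable selection}

Since $\hb$ is not exactly sparse, selection requires a threshold. The parameter $\eps$ can serve as this threshold.

\begin{theorem}\label{thm-select}
For each $\delta>0$ there is $C_*=C_*(\delta)$ with the following property. Let $f=X\beta^0$, where $\beta^0$ has support $S_0$ of size $s\ge1$, and let $\beta_{\min}=\min_{j\in S_0}|\beta^0_j|$. Assume that $\|Xv\|^2\ge n\kappa\|v\|^2$ whenever $\|v\|_0\le C_*s$, for some $\kappa>0$, and that
\[
\lambda\ge(2+\delta)\sigma^2\log d,\qquad \beta_{\min}^2\ge\frac{C_*\lambda}{n\kappa},\qquad
\eps^2\le\min\Big\{\frac{\lambda}{\|X^\top X\|_F},\ \frac{\beta_{\min}^2}{C_*s}\Big\}.
\]
Then $\{j:|\hb_j|>\eps\}=S_0$ with probability at least $1-C_*\exp\{-\lambda/(C_*\sigma^2)\}$.
\end{theorem}

The only condition on $\eps$ is an upper bound. For global minimizers in the linear model, this answers the question of \citet{kioye} about variable selection as $\eps\to0$.

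\section{Discussion}

We have shown that a smoothed $L_0$ estimator is the sum of a ridge fit of the noise and of an approximate solution of the noiseless problem. The two tuning parameters then have separate roles. The level $\lambda$ must exceed the same threshold as for subset selection. The parameter $\eps$ trades the approximation term against the variance $\sigma^2\nu$, which can be computed from the design before any model is fitted.

The results have limits. They concern the Gaussian linear model with known variance, and we have not optimized the constant in front of $\mathcal A(f)$. Like \eqref{eq-source}, they concern global minimizers. Lemma~\ref{lem-basic} extends the upper bounds to any estimator $\check\beta$, at the cost of a multiple of the gap $Q(\check\beta)-\min Q$, but we do not bound this gap for the $\eps$-telescoping algorithm of \citet{oneill}. The hardness result of \citet{zwj} suggests that such a bound needs conditions on the design. Finding these conditions, and extending the recentering argument to the variational criterion of the Poisson log-normal model, are natural next steps.

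\appendix

\section{Proofs and mathematical details}
\label{sect-proofs}

We use Gaussian concentration in the following form \citep[Theorem~5.6]{blm}: if $F$ is $l$-Lipschitz, then $F(\omega)\le\E F(\omega)+l\sigma\sqrt{2t}$ with probability at least $1-e^{-t}$.

Up to the end of the proof of Theorem~\ref{thm-main}, we work in reduced units. Put $r=\omega-X\tb=(I-H)\omega$. The matrix $I-H=(I+XX^\top)^{-1}$ has its eigenvalues in $(0,1]$, and the normal equations of ridge regression give
\begin{equation}\label{eq-ridge}
X^\top r=\tb,\qquad \min_{p\in\R^d}\big\{\|w+Xp\|^2+\|p\|^2\big\}=w^\top(I-H)w\quad(w\in\R^n).
\end{equation}

\subsection*{About the existence of a minimizer}

Along a minimizing sequence $\beta^{(k)}$, the vectors $X\beta^{(k)}$ are bounded. Pass to a subsequence along which they converge and each coordinate converges in $[-\infty,\infty]$. Let $J$ be the set of coordinates with an infinite limit. Then $X_J\beta_J^{(k)}$ converges, and its limit has the form $X_Ju$. Define $\beta$ to be $u$ on $J$ and the limit of $\beta^{(k)}$ outside $J$. Since $\phi(u_j)\le1=\lim_k\phi(\beta^{(k)}_j)$ for $j\in J$, we have $Q(\beta)\le\lim_kQ(\beta^{(k)})$. The same argument applies to $\mathcal A(f)$.

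\subsection*{Proof of Lemma~\ref{lem-incr}}

Let $G=\phi(a+u+x)-\phi(a+u)-\phi(x)-2ax\mathbf 1_{\{|x|\le K\}}$. We show that
\[
|G|\le\eta\phi(x)+C\{\phi(u)+\rho(a)\}.
\]
By (A2), there are $B>0$ and $x_0\in(0,1]$ such that $|\chi'(z)|\le B|z|^3$ for $|z|\le3x_0$, $\phi(z)\ge z^2/2$ for $|z|\le x_0$, and $10Bx_0^2\le\eta/4$.

\smallskip
\noindent\textit{First case: $|a|,|u|,|x|\le x_0$.} Here $G=2ux-\{\chi(a+u+x)-\chi(a+u)\}+\chi(x)$. Hence
\begin{align*}
|G|&\le2|ux|+9B|x|(|a|^3+|u|^3+|x|^3)+Bx^4\\
&\le|x|(3|u|+9B|a|^3)+\frac\eta4x^2
\ \le\ \frac\eta2x^2+\frac1\eta(3|u|+9B|a|^3)^2 .
\end{align*}
We conclude with $x^2\le2\phi(x)$, $u^2\le2\phi(u)$ and $a^6=\rho(a)$.

\smallskip
\noindent\textit{Second case: $|x|>x_0$ and $|a|,|u|\le x_1$,} where $x_1\in(0,x_0]$ is chosen as follows. We have
\[
|G|\le|\phi(a+u+x)-\phi(x)|+\phi(a+u)+2K|a| .
\]
By (A1), $\phi$ is uniformly continuous, so the right-hand side tends to $0$ with $(a,u)$, uniformly in $x$. Also $\inf_{|z|>x_0}\phi(z)>0$. We can thus choose $x_1$ so that $|G|\le\eta\phi(x)$.

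\smallskip
\noindent\textit{Third case: $\max(|a|,|u|)>x_1$.} Then $\phi(u)+\rho(a)$ is bounded below by a positive constant, and $|G|\le2+2K|a|\le2+2K+2K\rho(a)$. \qed

\subsection*{Proof of Lemma~\ref{lem-mix}}

The case $k=0$ is the assumption at $v=0$. Otherwise, let $Z$ be the supremum, which is attained at some $v^*\in V$. The change of variable $v=(1-\eta)v^*+\eta w$ and the convexity of $M$ give
\[
\int_Ve^{\langle\xi,v\rangle-M(v)}dv\ \ge\ \eta^ke^{(1-\eta)Z}\int_Ve^{\eta\langle\xi,w\rangle-\eta M(w)}dw\ \ge\ \eta^ke^{(1-\eta)Z}\int_Ve^{-\eta M(w)}dw .
\]
The last step uses that $M$ is even and $\cosh\ge1$. Multiply by $e^{-Y}$ and take expectations. By Tonelli's theorem, the left-hand side becomes at most $\int_Ve^{-\eta M(v)}dv$. This integral is finite and positive, and we divide by it. \qed

\subsection*{Proof of Lemma~\ref{lem-noise}}

\noindent\textit{Part 1: reduction to the large coordinates.}
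By (A2), choose $x_2\in(0,1)$ such that $\phi(x)\ge bx^2$ for $|x|\le x_2$. By (A1), choose $\gamma>0$ such that $\phi(x)\ge b\gamma|x|$ for $x_2<|x|\le K$. For $v\in\R^n$, define
\[
N(v)=\min_{\|q\|_\infty\le K}\big\{(v+Xq)^\top(I-H)(v+Xq)+\gamma\|q\|_1\big\}.
\]
This is a box-constrained form of the profiled lava criterion. The function $N$ is deterministic, nonnegative, even and convex. It grows quadratically, since $I-H$ is positive definite and $q$ is bounded.

Given $D$, let $S=\{j:|D_j|>K\}$. Write $D=D_S+p+q$, where $D_S$ keeps the coordinates in $S$, $p$ keeps those with $|D_j|\le x_2$, and $q$ keeps the others. Let $v=XD_S$, which lies in $V_S=\operatorname{span}\{X_j:j\in S\}$. By \eqref{eq-ridge}, we have $\sum_{j\in S}\tb_jD_j=\langle r,v\rangle$ and
\[
\|XD\|^2+\Phi(D)\ge b\big\{\|v+Xq+Xp\|^2+\|p\|^2+\gamma\|q\|_1+|S|\big\}\ge b\{N(v)+|S|\}.
\]
Therefore
\begin{equation}\label{eq-WS}
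W\le\max_{S\subset\{1,\dots,d\}}\{W_S-b^3|S|\},\qquad W_S=\sup_{v\in V_S}\{2\langle r,v\rangle-b^3N(v)\}.
\end{equation}

\noindent\textit{Part 2: a fixed vector $v$.}
There is $C_1=C_1(\eta,K,\phi)$ such that
\[
2|ax|\le b^4\gamma|x|+C_1\rho(a)\qquad\text{for all }a\in\R\text{ and }|x|\le K.
\]
Indeed, the first term suffices if $2|a|\le b^4\gamma$, and otherwise $|a|/\rho(a)$ is bounded. Fix $v$, let $q$ attain the minimum in $N(v)$, and put $w=v+Xq$. Both $q$ and $w$ are deterministic. By \eqref{eq-ridge},
\[
2\langle r,v\rangle=2\langle r,w\rangle-2\langle\tb,q\rangle\le2\langle r,w\rangle+b^4\gamma\|q\|_1+C_1R .
\]
The variable $\langle r,w\rangle$ is centered Gaussian, with variance $\sigma^2\|(I-H)w\|^2\le\sigma^2w^\top(I-H)w$. For $\theta=b^4/(2\sigma^2)$, it follows that
\[
\E e^{2\theta\langle r,v\rangle-\theta C_1R}\le\exp\big\{2\theta^2\sigma^2w^\top(I-H)w+\theta b^4\gamma\|q\|_1\big\}=e^{\theta b^4N(v)} .
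\]

\noindent\textit{Part 3: union bound.}
Apply Lemma~\ref{lem-mix} on $V_S$, with $\xi=2\theta r$, $M=\theta b^3N$ and $Y=\theta C_1R$. This gives $\E e^{b\theta W_S-\theta C_1R}\le\eta^{-|S|}$. By \eqref{eq-WS},
\[
\E e^{b\theta W-\theta C_1R}\le\sum_S\big(\eta^{-1}e^{-b^4\theta}\big)^{|S|}=\big(1+\eta^{-1}e^{-b^4\theta}\big)^d\le\exp\big(d\eta^{-1}e^{-b^4\theta}\big).
\]
This is the claim, with $C=C_1/b$. \qed

\subsection*{Proof of Lemma~\ref{lem-basic}}

Choose $b=1-\eta$ such that $b^8=1-\delta$, and take $K$ as in Lemma~\ref{lem-noise}. Let $e=f-X\beta$, so that $y-X(\tb+\beta)=e+r$. By \eqref{eq-ridge}, the increment of the quadratic part of $Q$ is
\[
\|XD\|^2-2\langle e,XD\rangle-2\langle\tb,D\rangle\ \ge\ b\|XD\|^2-\eta^{-1}\|e\|^2-2\langle\tb,D\rangle .
\]
By Lemma~\ref{lem-incr} with $(a,u,x)=(\tb_j,\beta_j,D_j)$, the increment of the penalty is at least
\[
2\sum_{j:|D_j|\le K}\tb_jD_j+b\Phi(D)-C_2\{\Phi(\beta)+R\},
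\]
where we may take $C_2\ge1$. Add these two bounds and use the definition of $W$. The stated inequality follows, with $c=b-b^2$ and $U=W+C_2R$.

It remains to bound $U$. The covariance of $\tb$ is $\sigma^2\Gamma$, where $\Gamma$ has eigenvalues $h_i(1-h_i)$, with $h_i=g_i/(1+g_i)$. By Jensen's inequality, $\Gamma_{jj}^3\le(\Gamma^3)_{jj}$. Hence
\[
\E R\le\sum_j\E\tb_j^6=15\sigma^6\sum_j\Gamma_{jj}^3\le15\sigma^6\tr(\Gamma^3)\le15\sigma^6\nu .
\]
The function $\sqrt\rho$ is $3$-Lipschitz, and the linear map $\omega\mapsto\tb$ has norm at most $1/2$. So $\sqrt R$ is a $3/2$-Lipschitz function of $\omega$, and $R\le2\E R+9\sigma^2t$ with probability at least $1-e^{-t}$.

Let $C_3$ be the constant of Lemma~\ref{lem-noise}, and let $T=d\eta^{-1}e^{-(1-\delta)/(2\sigma^2)}$. Jensen's inequality gives $\E W\le C_3\E R+2b^{-5}\sigma^2T$. Markov's inequality gives $W\le C_3R+2b^{-5}\sigma^2(T+t)$ with probability at least $1-e^{-t}$. Both bounds on $U$ follow. \qed

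\subsection*{Proof of Lemma~\ref{lem-mono}}

Let $V(y)$ be the minimum of the criterion for the data $y$, and let $F(y)=y^\top(I-H)y-V(y)$. Fix $y$, write $\hb=\hb(y)$, and let $2\xi_j$ be a subgradient of $\chi$ at $\hb_j$. By (A3), there is a real number $c_0$ such that $\Phi(\beta)\le\|\beta-\xi\|^2+c_0$ for all $\beta$, with equality at $\hb$. Using \eqref{eq-ridge}, we obtain for every $y'$
\begin{equation}\label{eq-major}
V(y')\le\min_\beta\big\{\|y'-X\beta\|^2+\|\beta-\xi\|^2\big\}+c_0=(y'-X\xi)^\top(I-H)(y'-X\xi)+c_0 .
\end{equation}
For $y'=y$, the majorant takes the value $V(y)$ at $\hb$. So \eqref{eq-major} is an equality at $y$, and $\hb$ minimizes the majorant. The latter fact gives $y-X\hb=(I-H)(y-X\xi)$, that is, $g(y)=(I-H)X\xi$. Expanding \eqref{eq-major} now yields
\[
F(y')\ge F(y)+2\langle g(y),y'-y\rangle .
\]
Exchange $y$ and $y'$, and add the two inequalities. \qed

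\subsection*{Proof of Theorem~\ref{thm-main}}

\noindent\textit{Upper bounds.}
Let $\beta$ attain $\mathcal A(f)$, and put $D=\hb-\tb-\beta$. Since $Q(\hb)\le Q(\tb+\beta)$, Lemma~\ref{lem-basic} gives
\[
c\{\|XD\|^2+\Phi(D)\}\le C\mathcal A(f)+U .
\]
By \eqref{eq-quasi},
\[
L=\|X(\beta+D)-f\|^2+\Phi(\beta+D)\le C'\big\{\mathcal A(f)+\|XD\|^2+\Phi(D)\big\}.
\]
The bounds on $U$ prove (i). The upper bound in (ii) follows from $\|X\hb-f\|\le\|H\omega\|+\sqrt L$ and Minkowski's inequality.

\smallskip
\noindent\textit{Lower bound.}
Since $Q(\hb)\le Q(0)$, we have $\|X\hb\|\le2\|y\|$, so all the expectations below are finite. Let $e$ be a unit vector and let $\omega'=\omega-2\langle\omega,e\rangle e$. Lemma~\ref{lem-mono} gives
\[
\langle\omega,e\rangle\langle g(f+\omega),e\rangle+\langle\omega',e\rangle\langle g(f+\omega'),e\rangle\ge0 .
\]
As $\omega'$ has the same law as $\omega$, we get $\E[\langle\omega,e\rangle\langle g(y),e\rangle]\ge0$. Sum this over an orthonormal basis of eigenvectors of $H$, weighted by the nonnegative eigenvalues. This gives $\E\langle g(y),H\omega\rangle\ge0$. Finally, $X\hb-f=\{g(y)+Hf-f\}+H\omega$, and so
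\[
\E\|X\hb-f\|^2=\E\|g(y)+Hf-f\|^2+2\E\langle g(y),H\omega\rangle+\sigma^2\nu\ \ge\ \sigma^2\nu .
\]
This completes the proof. \qed

\subsection*{Proof of Corollary~\ref{cor-main}}

Apply Theorem~\ref{thm-main} with $\delta'=\delta/(2+\delta)$. Then $(1-\delta')\lambda/(2\sigma^2)\ge\log(ed/s)$, so that
\[
\Delta_{\delta'}\le\sigma^6\lambda^{-2}\nu+\sigma^2s\le\sigma^6\lambda^{-2}\nu+\lambda s .
\]
Also $\mathcal A(f)\le\lambda s$. This proves \eqref{eq-two}. Under the additional assumptions,
\[
\sigma^2\nu\le\frac{\sigma^2\eps^2\tr(X^\top X)}{4\lambda}\le\frac{\lambda s}4 .
\]
Moreover, $\|H\omega\|\le\sigma\sqrt\nu+\sigma\sqrt{2t}$ with probability at least $1-e^{-t}$. Combining this with the deviation bound for $L$ proves \eqref{eq-rate}. \qed

\subsection*{Proof of Proposition~\ref{prop-lower}}

Let $z_j=X_j^\top y/\sqrt n\sim\mathcal N(\sqrt n\beta_j^0,\sigma^2)$. Then $u_j=\sqrt n\hb_j$ minimizes $(z_j-u)^2+\lambda\phi(u/(\eps\sqrt n))$, and the loss is $\sum_j(u_j-\sqrt n\beta^0_j)^2$.

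(i) Comparison with $u=z_j$ gives $|u_j-z_j|\le\sqrt\lambda$. Hence $\E u_j^2\ge\sigma^2\Prob(|z_j|\ge\sqrt\lambda+\sigma)$. To conclude, bound the standard normal density from below on $[\sqrt\lambda/\sigma+1,\sqrt\lambda/\sigma+2]$.

(ii) Consider one of the $s$ coordinates. The event $z_j\le\sqrt{\lambda/2}$ has probability $1/2$. If $z_j\le0$, then $u_j\le0$. If $0<z_j\le\sqrt{\lambda/2}$, comparison with $u=0$ gives $\phi(u_j/(\eps\sqrt n))\le1/2$, so that $u_j\le\eps\sqrt n\le\sqrt{\lambda/8}$. In both cases $(u_j-\sqrt{\lambda/2})^2\ge\lambda/8$. \qed

\subsection*{Proof of Proposition~\ref{prop-gain}}

The matrix $X^\top X=\frac n2(I+\mathbf 1_d\mathbf 1_d^\top)$ has $d-1$ eigenvalues equal to $n/2$, and $\lambda/\eps^2=n\sqrt d$. Thus $\nu\le1+(d-1)/(4d)\le5/4$. Moreover,
\[
\mathcal A(f)\le\lambda\|\beta^0\|_{0,\eps}\le\lambda+\frac{\lambda}{\eps^2}\frac{\tau^2}{d}=\lambda+\sigma^2 .
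\]
Theorem~\ref{thm-main} with $\delta=1/3$ gives the first claim.

For the second, let $k=\|\beta\|_0+1$. The claim is clear if $k>d/4$, so assume $k\le d/4$. The vector $u=\beta-\beta^{\rm sp}$ has at most $k$ non-zero entries, and
\[
\|f-X\beta\|^2=\frac n2\big\{\|u-(\tau/d)\mathbf 1_d\|^2+(\mathbf 1_d^\top u-\tau)^2\big\}.
\]
If $\mathbf 1_d^\top u<3\tau/4$, the second term in braces is at least $\tau^2/16$. Otherwise $\|u\|\ge3\tau/(4\sqrt k)$, while $\|(\tau/d)\mathbf 1_d\|\le\tau/(2\sqrt k)$, so the first term is at least $\tau^2/(16k)$. In both cases,
\[
\|f-X\beta\|^2+\sigma^2\|\beta\|_0\ge\sigma^2\Big(\frac{\sqrt d}{32k}+k-1\Big)\ge\sigma^2\Big(\frac{d^{1/4}}4-1\Big),
\]
as required. \qed

\subsection*{Proof of Theorem~\ref{thm-select}}

Let $m=n\kappa\eps^2/\lambda$ and pass to reduced units. The assumptions become $\|Xv\|^2\ge m\|v\|^2$ for $\|v\|_0\le C_*s$, and
\[
d\le e^{1/((2+\delta)\sigma^2)},\qquad m\beta_{\min}^2\ge C_*,\qquad\beta_{\min}^2\ge C_*s,\qquad\|X^\top X\|_F\le1 .
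\]
In particular, the operator norm of $X$ is at most $1$. Let $c,C$ be the constants of Lemma~\ref{lem-basic} for $\delta'=\delta/(2+\delta)$. We take $C_*\ge18$ large enough in terms of $c$ and $C$. We may assume $\sigma^2\le1/C_*$, since otherwise the statement is empty.

\smallskip
\noindent\textit{Part 1: a reference point.}
Let $X_{(0)}$ and $X_{(1)}$ be the submatrices of the columns in $S_0$ and outside $S_0$, and split $\beta=(u,w)$ accordingly. Let $\Pi$ be the projection onto the range of $X_{(0)}$, and put $X'=(I-\Pi)X_{(1)}$ and $Q'(w)=\|\omega-X'w\|^2+\Phi(w)$. Then
\begin{equation}\label{eq-split}
Q(\beta)=Q'(w)-\|\Pi\omega\|^2+\|\Pi(y-X\beta)\|^2+\Phi(u).
\end{equation}
Define $\bar\beta=(\bar u,\widetilde w)$ by
\[
\widetilde w=(I+X'^\top X')^{-1}X'^\top\omega,\qquad
\bar u=\beta^0_{S_0}+(X_{(0)}^\top X_{(0)})^{-1}X_{(0)}^\top(\omega-X_{(1)}\widetilde w),
\]
so that $\Pi(y-X\bar\beta)=0$. Let $D=\hb-\bar\beta$, let $D'$ be its part outside $S_0$, and let $\Lambda=\|XD\|^2+\Phi(D')$. Note that $\|XD\|^2=\|X'D'\|^2+\|\Pi(y-X\hb)\|^2$.

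Apply Lemma~\ref{lem-basic} to $Q'$, that is, to the design $X'$ with zero regression function and $\beta=0$. Let $U$ be the corresponding variable, with $U=0$ if $s=d$. From $Q(\hb)\le Q(\bar\beta)$, identity \eqref{eq-split} and $\Phi(\bar u)\le s$, we obtain
\begin{equation}\label{eq-sel}
c\Lambda\le U+\sum_{j\in S_0}\frac1{1+\hb_j^2}.
\end{equation}

\noindent\textit{Part 2: a favorable event.}
Since $0\preceq X'^\top X'\preceq X_{(1)}^\top X_{(1)}$, the value of $\nu$ for $X'$ is at most $\|X'^\top X'\|_F^2\le1$. The corresponding $\Delta_{\delta'}$ is thus at most $\sigma^6+\sigma^2\le2/C_*$. For $C_*\ge400C/c$, it follows that
\[
\Prob(U>c/100)\le2\exp\{-c/(200C\sigma^2)\}.
\]
The map $\omega\mapsto\omega-X_{(1)}\widetilde w$ has norm at most $3/2$. So each $\bar u_j-\beta_j^0$ is centered Gaussian with variance at most $9\sigma^2/(4m)$, and
\[
\Prob\Big(\min_{j\in S_0}|\bar u_j|<\beta_{\min}/2\Big)\le2d\,e^{-C_*/(18\sigma^2)}\le2e^{-1/(2\sigma^2)}.
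\]
For $C_*$ large, these two probabilities add up to at most $C_*e^{-1/(C_*\sigma^2)}$. We now work outside the two events.

\smallskip
\noindent\textit{Part 3: no false negative.}
Let $J=\{j\in S_0:|\hb_j|<\beta_{\min}/4\}$. The sum in \eqref{eq-sel} is at most $|J|+16/C_*$, so that $\Lambda\le|J|/c+1/50$ for $C_*\ge1600/c$. Let $q$ keep the coordinates of $D$ with $j\notin S_0$ and $|D_j|\le1$. Then $\|q\|^2\le2\Phi(D')$, and $D-q$ has at most $s+2\Lambda\le C_*s$ non-zero entries. As $|D_j|\ge\beta_{\min}/4$ on $J$,
\[
\frac{C_*|J|}{16}\le m\|D-q\|^2\le\|X(D-q)\|^2\le2\|XD\|^2+2\|q\|^2\le4\Lambda\le\frac{4|J|}c+\frac2{25}.
\]
This forces $J=\emptyset$. Hence $|\hb_j|\ge\beta_{\min}/4>1$ for all $j\in S_0$.

\smallskip
\noindent\textit{Part 4: no false positive.}
We now have $\Phi(D')\le1/50$, so $|D_j|\le1/7$ for $j\notin S_0$. Also $\rho(\widetilde w_j)\le U<2^{-6}$, so $|\widetilde w_j|<1/2$. Therefore $|\hb_j|<1$ for all $j\notin S_0$. In the original units, the threshold $1$ is $\eps$. \qed

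\end{document}
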